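# The Price of Bandlimited Reconstruction on Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadde and Ortega showed that bandlimited reconstruction of a graph signal is MAP inference on a low rank truncation of a Gaussian random field (GRF). We determine how much accuracy is lost when the signal comes from the full GRF. The benchmark is MAP estimation from the best $m$ nodes, and the bandlimited method may choose its own bandwidth and sampling set. For least squares, the worst case ratio of mean squared errors lies between $m$ and $m+1$. Weighting the samples lowers it to $(2+o(1))\sqrt m$, and no linear bandlimited method with perfect recovery does better. With $s$ extra samples, $1\le s=o(m)$, the optimal ratio is $(1+o(1))\sqrt{m/s}$. We also show that the link between cut-off frequency and worst case predictive covariance loses a factor of about $\sqrt N$ on $N$ nodes for the second order cut-off estimate, and an unbounded factor for every higher order.

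**Index Terms:** Graph signal processing, sampling theorem, Gaussian Markov random field, weighted least squares, lower bounds

## 1. Introduction

Sampling theory on graphs recovers a signal from a few nodes by assuming that it lies in the span of the first Laplacian eigenvectors [2, 3, 4]. Graph based learning often models the same signal as a GRF and predicts the missing values by MAP estimation [5].

Gadde and Ortega [1] connected these approaches in two ways. First, least squares bandlimited reconstruction coincides with MAP estimation once the covariance is truncated to the band. Its error on the truncated field is zero. Second, maximizing the first order estimate $\Omega_1$ of the cut-off frequency minimizes the worst case predictive covariance. They also argued informally for estimates $\Omega_k$ of higher order.

We ask how far these results extend. For the first, the natural extension would say that, with a good bandwidth and sampling set, bandlimited reconstruction stays within a constant factor of MAP estimation on the full GRF. This is false. Our main contribution is to find the correct factor, measured against MAP estimation from the best $m$ nodes:

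| Reconstruction | $m$ samples | $m+s$ samples, $1\le s=o(m)$ |
|---|---|---|
| Least squares | between $m$ and $m+1$ | at least $(m+s)/(s+1)$ |
| Weighted least squares | $(2+o(1))\sqrt m$ | $(1+o(1))\sqrt{m/s}$ |
| Any linear bandlimited scheme with perfect recovery | $(2+o(1))\sqrt m$ | $(1+o(1))\sqrt{m/s}$ |

The upper bound $m+1$ follows from volume sampling [6]. To our knowledge it was the best guarantee without extra samples, and the other bounds are new. We then show that the second result of [1] extends only approximately to $k=2$, and fails for all $k\ge3$ on a graph with four nodes.

## 2. Sampling and Reconstruction of Graph Signals

### 2.1. Preliminaries and Notation

Let $G$ be a connected undirected graph on $N$ nodes with weights $w_{xy}\ge0$. Its Laplacian $L$ is defined by $f^\top Lf=\sum_{x<y}w_{xy}(f_x-f_y)^2$. It has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $u^1,\dots,u^N$. As in [4], we measure bandwidth by the number $r\ge1$ of eigenvectors kept. We write $U=(u^1,\dots,u^r)$ and call its range $PW_r$. If eigenvalues repeat, our results hold for every choice of eigenbasis.

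Subscripts that are sets select subvectors and submatrices, with $X_S=X_{SS}$. The coordinate vectors are $e_x$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\preceq$ is the positive semidefinite order.

We use two standard facts about a symmetric matrix with nonpositive off-diagonal entries. If its row sums are nonnegative, it is positive semidefinite. If it is positive definite, its inverse has nonnegative entries.

### 2.2. Bandlimited Reconstruction Schemes

A *linear bandlimited scheme* consists of a sampling set $S$, a bandwidth $r$ and a linear map $\Phi:\mathbb R^N\to PW_r$. We require that $\Phi f$ depends only on $f_S$ and that $\Phi f=f$ for all $f\in PW_r$. Thus $S$ is a uniqueness set for $PW_r$, and $r\le|S|$.

A *weighted least squares* (WLS) scheme has the form
$$\Phi=U(U^\top DU)^{-1}U^\top D,$$
where $D$ is diagonal, positive on $S$ and zero elsewhere. Equal weights give the *least squares* (LS) scheme of [1].

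## 3. GRF Model and Reconstruction Error

Fix any $\delta>0$ and let $A=L+\delta I$. Following [1], the signal is $f\sim\mathcal N(0,K)$ with $K=A^{-1}$. Put $\sigma_i=1/(\lambda_i+\delta)$ and $\tau_r=\sum_{i>r}\sigma_i$.

The predictive covariance given $f_S$ is $K_{S^c|S}=(A_{S^c})^{-1}$. Let $P$ be this matrix padded with zeros to size $N\times N$. The MAP estimate is $Hf$, where
$$H=I-PA,\qquad PAP=P.$$
The columns of $H$ outside $S$ vanish. For $1\le m<N$, the smallest MAP error from $m$ nodes is
$$M_m=\min_{|S|=m}\operatorname{tr}K_{S^c|S}\ \ge\ \tau_m,$$
where the inequality follows from Cauchy interlacing.

The error of a scheme is $\operatorname{err}(\Phi)=\mathbb E\|(f-\Phi f)_{S^c}\|^2$. Our upper bounds also hold when the error on $S$ is included. For $0\le s\le m$, define
$$\rho_{\rm lin}(m,s)=\sup_G\ \inf_{\Phi:\,|S|\le m+s}\frac{\operatorname{err}(\Phi)}{M_m}.$$
The supremum is over graphs with more than $m$ nodes. The infimum is over all linear bandlimited schemes, so it includes the choice of $r$ and $S$. Define $\rho_{\rm WLS}$ and $\rho_{\rm LS}$ by restricting the schemes. Then $\rho_{\rm lin}\le\rho_{\rm WLS}\le\rho_{\rm LS}$. Finally, let
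$$\kappa=\begin{cases}2\sqrt m,&s=0,\\ \sqrt{m/s},&1\le s\le m.\end{cases}$$

## 4. Bandlimited Reconstruction versus Inference over the GRF

### 4.1. The Price of Least Squares

**Theorem 1.** *We have $\rho_{\rm LS}(m,s)\ge(m+s)/(s+1)$. Moreover, $m\le\rho_{\rm LS}(m,0)\le m+1$.*

*Proof.* The upper bound uses the following result of [6]. Draw a set $S$ of $r$ nodes with probability equal to the squared determinant of the corresponding rows of $U$. Then, for every fixed $f$, least squares satisfies
$$\mathbb E_S\|f-\Phi f\|^2\le(r+1)\|f-UU^\top f\|^2 .$$
Averaging over $f$, some LS scheme with $r$ samples has
$$\mathbb E\|f-\Phi f\|^2\le(r+1)\tau_r. \tag{1}$$
Taking $r=m$ gives the upper bound.

For the lower bound, put $n=m+s$ and write $[n]=\{1,\dots,n\}$. Take the nodes $[n]$ and a cluster $\mathcal C$ of $b$ further nodes, where $b\to\infty$. Use weight $b$ inside $\mathcal C$ and weight $1/b$ between $[n]$ and $\mathcal C$. For $x<y\le n$, set $w_{xy}=c_y:=y/((n+1)b)$.

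Direct substitution gives the following eigenvectors, in increasing order of eigenvalue:

- the constant vector, with eigenvalue $0$;
- $e_1+\dots+e_{k-1}-(k-1)e_k$ for $2\le k\le n$, with strictly increasing eigenvalues $1+kc_k+\sum_{y=k+1}^nc_y$;
- $\mathbf 1_{[n]}-(n/b)\mathbf 1_{\mathcal C}$, with eigenvalue $1+n/b$;
- vectors supported on $\mathcal C$ with sum zero, with eigenvalue $b^2+n/b$.

So for $r\le n$, the space $PW_r$ consists of the signals that have a common value outside $[r]$ and whose mean on $[r]$ equals that value. Also, $e_1,\dots,e_n$ lie in the span of the first $n+1$ eigenvectors. Hence $K\succeq(1+\delta+n/b)^{-1}\sum_{x\le n}e_xe_x^\top$, and
$$\operatorname{err}(\Phi)\ge\frac1{1+\delta+n/b}\sum_{x\le n}\|(e_x-\Phi e_x)_{S^c}\|^2. \tag{2}$$

Consider an LS scheme with $|S|\le n$. Let $\gamma_x$ be the common value of $\Phi e_x$ outside $[r]$. It depends only on $x$, $r$, $S\cap[n]$ and $|S\cap\mathcal C|$, so it lies in a finite set that is independent of $b$. If some $\gamma_x\ne0$, the sum in (2) is at least $(b-n)\gamma_x^2$, which exceeds $n$ for large $b$.

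Otherwise, every $\Phi e_x$ with $x\le n$ is supported on $[r]$ and sums to zero. This restricts $S$ in three ways.

1. No $x\in S$ has $r<x\le n$. For such an $x$, the vector $(e_x)_S$ would be orthogonal to its own least squares fit, so the fit would be zero. This is impossible, since $(e_x)_S$ is not orthogonal to the constants.
2. $S$ does not contain $[r]$. Otherwise the residual of $e_1$ would sum to one over $S$, although it is orthogonal to the constants.
3. $S$ misses at most one node of $[r]$, since $e_y-e_z\in PW_r$ for all $y,z\le r$.

Thus $S\cap[n]=[r]\setminus\{y\}$ for some $y\le r$. Then $\Phi e_x=e_x-e_y$ for $x\in S\cap[n]$, and $\Phi e_x=0$ for $x\notin S$. Every term in the sum in (2) equals one. In both cases, $\operatorname{err}(\Phi)\ge n/(1+\delta+n/b)$.

To bound $M_m$, sample one node of $\mathcal C$ and $m-1$ nodes of $[n]$. Copying the first sample to all of $\mathcal C$ costs at most $2/b$. Predicting zero at each of the other $s+1$ unsampled nodes costs $K_{xx}\le1/(\delta N)+1/(1+\delta)$. MAP estimation does at least as well, so $M_m\le(s+1)/(1+\delta)+o(1)$. ∎

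### 4.2. A Lower Bound for All Linear Schemes

The next example consists of tight clusters of equal size. A narrow band discards too many cluster modes, while a wide band amplifies the few modes that it discards.

**Theorem 2.** *We have $\rho_{\rm lin}(m,s)\ge\kappa-3$.*

*Proof.* We may assume $\kappa>3$. Put $j=1$ if $s=0$, and $j=2s$ otherwise. Let $n=m+j\ge3$ and $d=j-s$.

Arrange $n$ clusters of $b$ nodes on a cycle, where $b\to\infty$. Nodes in the same cluster are joined with weight $b$. Nodes in different clusters are joined with weight $1/(nb)$, plus $1/b^2$ if the clusters are adjacent. Let $Z$ be the $N\times n$ matrix of normalized cluster indicators. Then $LZ=Z\bar L$, where
$$\bar L=I-\tfrac1n\mathbf 1\mathbf 1^\top+\tfrac1bL_{\rm cycle}.$$
The eigenvalues of $\bar L$ are at most $1+4/b$, and its eigenspaces are those of the cycle. All other eigenvalues of $L$ are at least $b^2$.

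Consider a scheme with $|S|\le m+s=n-d$. There is a set $T$ of $d$ clusters that contain no sample. Since $r<n$, all signals in $PW_r$ are constant on clusters. Therefore $(I-\Phi)Z=ZE$, where $E$ is an idempotent $n\times n$ matrix of rank $t=n-r$, and $Ee_x=e_x$ for $x\in T$.

Let $Q$ be the orthogonal projector onto the last $t$ eigenvectors of $\bar L$. Perfect recovery gives $E=EQ$. Each complete eigenspace contributes its dimension divided by $n$ to $Q_{xx}$. At most one eigenspace is split, and it contributes a single sinusoid with squared entries at most $2/n$. Hence $Q_{xx}\le(t+1)/n$.

For $x\in T$ we have $1=e_x^\top EQe_x\le\|E^\top e_x\|\sqrt{Q_{xx}}$. So row $x$ of $E$ has squared norm at least $n/(t+1)$. Since $E$ is block triangular, $E_{T^c}$ is idempotent of rank $t-d$, and $\|E_{T^c}\|_F^2\ge t-d$. Together,
$$\|E\|_F^2\ge\frac{dn}{t+1}+t-d\ge2\sqrt{dn}-d-1\ge j(\kappa-2).$$
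Now $K\succeq ZZ^\top/(1+\delta+4/b)$, and at most a fraction $n/b$ of each cluster is sampled. It follows that
$$\operatorname{err}(\Phi)\ge\frac{(1-n/b)\,j(\kappa-2)}{1+\delta+4/b}.$$

To bound $M_m$, let $g=Z^\top f$. Its precision matrix is $\bar L+\delta I$, and $\mathbb E\|f-Zg\|^2\le n/b$. Since $\bar L\succeq I-\mathbf 1\mathbf 1^\top/n$, estimating $g$ by MAP from $m$ of its coordinates has error at most
$$\frac{j-1}{1+\delta}+\frac1{m/n+\delta}\le\frac{j(1+1/m)}{1+\delta}.$$
The coefficients of this estimate stay bounded as $b\to\infty$. For a node $v$ in cluster $x$, the variance of $\sqrt b f_v-g_x$ is at most $1/b$. Sampling one node in each of $m$ clusters therefore achieves the same error bound for $f$, up to $o(1)$.

Letting $b\to\infty$ gives $\rho_{\rm lin}\ge\frac m{m+1}(\kappa-2)$. This is at least $\kappa-3$, because $\kappa\le m+1$. ∎

### 4.3. Weighted Least Squares Attains the Lower Bound

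**Theorem 3.** *Let $S_0$ be any set of $m<N$ nodes of any graph, and let $M=\operatorname{tr}K_{S_0^c|S_0}$. For every $0<\epsilon\le1$, there is a WLS scheme with at most $m+s$ samples such that*
$$\mathbb E\|f-\Phi f\|^2\le\big[(1+4\epsilon)\kappa+107\epsilon^{-3}\big]M .$$
*Taking $\epsilon=\kappa^{-1/4}$ and using Theorem 2,*
$$\kappa-3\le\rho_{\rm lin}(m,s)\le\rho_{\rm WLS}(m,s)\le\kappa+111\kappa^{3/4}.$$

The scheme is built by adding nodes to $S_0$, assigning weights, and then deleting nodes to meet the budget. We prove one lemma for each operation. The first is an instance of the barrier method [7], in the form given by Ravichandran [8].

**Lemma 1.** *For every integer $j\ge0$, there is a set $S_1\supseteq S_0$ with $|S_1|\le m+j$ whose matrix $P$ satisfies $\operatorname{tr}P\le M$ and $\|P\|\le M/(j+1)$.*

*Proof.* If $m+j\ge N$, take all nodes. Otherwise, consider any $X\succ0$ of order at least two with $\operatorname{tr}X^{-1}\le M$. The eigenvalues $\alpha_i$ of $X^{-1}$ are less than $M$. So $Y=(X-I/M)^{-1}$ is positive definite, with eigenvalues $\beta_i$ satisfying $\beta_i-\alpha_i=\alpha_i\beta_i/M$. We have
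$$\sum_i\alpha_i\sum_i\beta_i^2-\sum_i\alpha_i\beta_i\sum_i\beta_i=\frac1M\sum_{i<l}\alpha_i\alpha_l(\beta_i-\beta_l)^2\ge0.$$
Hence
$$\operatorname{tr}Y-\operatorname{tr}X^{-1}\le\frac{\sum_i\alpha_i\beta_i}{\sum_i\alpha_i}\le\frac{\operatorname{tr}Y^2}{\operatorname{tr}Y}\le\max_x\frac{(Y^2)_{xx}}{Y_{xx}}.$$
Deleting row and column $x$ from $X-I/M$ lowers the trace of its inverse by $(Y^2)_{xx}/Y_{xx}$. So some deletion leaves a positive definite matrix whose inverse has trace at most $M$.

Apply this step $j$ times, starting from $A_{S_0^c}$. We obtain a set $S_1$ for which $A_{S_1^c}-(j/M)I$ is positive definite with inverse of trace at most $M$. Both claims follow. ∎

The second lemma supplies the weights. It is the only step that uses the signs of the entries of $L$.

**Lemma 2.** *For every nonempty set $S$ and every $\eta>0$, there is a diagonal matrix $D$, positive on $S$ and zero elsewhere, such that*
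$$H^\top(I+P/\eta)^{-1}H\preceq D\preceq I+\eta A.$$

*Proof.* Let $B=I+\eta A$. Let $P'$ be $(B_{S^c})^{-1}$ padded with zeros, and let $H'=I-P'B$. Define
$$D=\operatorname{diag}(H'^\top\mathbf 1).$$
Both $H$ and $H'$ have zero columns outside $S$ and equal the identity on $S\times S$. Their $S^c\times S$ blocks are $-(A_{S^c})^{-1}A_{S^cS}$ and $-(B_{S^c})^{-1}B_{S^cS}$. These have nonnegative entries, so $D$ has the required support.

On $S^c$, the matrix $(I+P/\eta)^{-1}$ equals $\eta(B_{S^c})^{-1}A_{S^c}$. Therefore $H'=(I+P/\eta)^{-1}H$. The left side of the claim is thus $F=H'^\top H$, a symmetric matrix with nonnegative entries. Since $H\mathbf 1=\mathbf 1-\delta P\mathbf 1\le\mathbf 1$, we have $F\mathbf 1\le D\mathbf 1$. So $D-F$ has nonpositive off-diagonal entries and nonnegative row sums, and $F\preceq D$.

Next, let $F'=H'^\top B=B-BP'B\preceq B$. This is the Schur complement $B_S-B_{SS^c}(B_{S^c})^{-1}B_{S^cS}$ padded with zeros, so its off-diagonal entries are nonpositive. Also $F'\mathbf 1=(1+\eta\delta)D\mathbf 1\ge D\mathbf 1$. Hence $D\preceq F'\preceq B$. ∎

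In probabilistic terms, the weight of a sample is its total contribution to the MAP estimate when $\delta$ is replaced by $\delta+1/\eta$.

The third lemma is the greedy deletion bound of [9, 10].

**Lemma 3.** *Let $\Gamma_1=\sum_{x=1}^py_xy_x^\top\succ0$ with $y_x\in\mathbb R^r$, and let $0\le d\le p-r$. One can delete $d$ terms so that the remaining sum $\Gamma$ is invertible and*
$$\operatorname{tr}(\Gamma^{-1}-\Gamma_1^{-1})\le\frac d{p-d-r+1}\operatorname{tr}\Gamma_1^{-1}.$$

*Proof.* Deleting term $x$ raises the trace of the inverse by $y_x^\top\Gamma_1^{-2}y_x/(1-y_x^\top\Gamma_1^{-1}y_x)$, provided the denominator is positive. The numerators and denominators are nonnegative, and they sum to $\operatorname{tr}\Gamma_1^{-1}$ and $p-r$. So some deletion multiplies the trace by at most $(p-r+1)/(p-r)$. Over $d$ deletions, these factors telescope. ∎

*Proof of Theorem 3.*

**Step 1: the bandwidth.** Let $r$ be the largest index in $\{1,\dots,m\}$ with $(m-r+1)\sigma_r\ge\kappa M/2$. If there is none, then $\tau_1\le\tau_m+m\sigma_1\le(1+\kappa/2)M$. In that case, (1) with one sample proves the theorem.

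Otherwise, put $t=m-r$ and $\theta=\max\{\sigma_{r+1},\ \kappa M/(2t+2)\}$. The choice of $r$ gives
$$\sigma_{r+1}\le\theta\le\sigma_r,\qquad t\theta\le\kappa M/2\le(t+1)\theta. \tag{3}$$
In particular,
$$\tau_r\le\tau_m+t\theta\le(1+\kappa/2)M. \tag{4}$$

**Step 2: adding nodes and choosing weights.** Let $j=\lceil(1+\epsilon)M/\theta\rceil-1$, so that $j\theta\le(1+\epsilon)M$. Take $S_1$ from Lemma 1, with its matrices $P$ and $H$. Then $\operatorname{tr}P\le M$ and $\|P\|\le\theta/(1+\epsilon)$. Apply Lemma 2 to $S_1$ with $\eta=\epsilon\theta$. Call the resulting weights $D_1$, and let $\Gamma_1=U^\top D_1U$.

Put $a=1+1/\epsilon$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, and define
$$X=U^\top HU=I-(U^\top PU)\Sigma^{-1}.$$
By (3), $\|I-X\|\le1/(1+\epsilon)$ and $\|I-X\|_*\le M/\theta$. Thus $\|X^{-1}\|\le a$ and $\|X^{-1}-I\|_*\le aM/\theta$. The matrix $\Psi=X^{-1}U^\top$ satisfies $\Psi HU=I$.

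The Gauss–Markov inequality states that $(J^\top\Xi^{-1}J)^{-1}\preceq\Psi\Xi\Psi^\top$ whenever $\Xi\succ0$ and $\Psi J=I$. Take $J=HU$ and $\Xi=I+P/\eta$. By Lemma 2, $\Gamma_1$ is invertible and
$$\Gamma_1^{-1}\preceq\Psi(I+P/\eta)\Psi^\top=I+Y,$$
where
$$Y=(X^{-1}-I)X^{-\top}+(X^{-1}-I)^\top+\Psi P\Psi^\top/\eta.$$
Bounding the three terms separately,
$$\theta\|Y\|_*\le(a^2+a+a^2/\epsilon)M=(a^3+a)M\le10\epsilon^{-3}M. \tag{5}$$

**Step 3: deleting nodes.** Let $d=\max\{0,|S_1|-m-s\}$. Apply Lemma 3 to the rows of $D_1^{1/2}U$ indexed by $S_1$. This leaves a set $S$ with $m\le|S|\le m+s$. Keep the weights on $S$, call them $D$, and put $\Gamma=U^\top DU$. Our scheme is $\Phi=U\Gamma^{-1}U^\top D$.

Lemma 3 gives
$$\operatorname{tr}(\Gamma^{-1}-\Gamma_1^{-1})\le\frac d{t+1}\big(m+\|Y\|_*\big).$$
We claim that $dm\le j^2\kappa^2/4$. For $s=0$, this follows from $d\le j\le j^2$. For $s\ge1$, it follows from $d\le\max\{0,j-s\}\le j^2/(4s)$. By (3) and $\kappa\ge1$,
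$$\frac{\theta dm}{t+1}\le\frac{2\theta^2dm}{\kappa M}\le\frac{(1+\epsilon)^2\kappa M}2,\qquad \frac d{t+1}\le\frac{2j\theta}{\kappa M}\le4.$$
Therefore
$$\theta\operatorname{tr}(\Gamma^{-1}-\Gamma_1^{-1})\le\big[(1+\epsilon)^2\kappa/2+40\epsilon^{-3}\big]M. \tag{6}$$

**Step 4: the covariance of the error.** Let $\xi=f-UU^\top f$ be the part of $f$ outside the band. Its covariance is $K_\xi=K-U\Sigma U^\top$. By orthogonality,
$$\mathbb E\|f-\Phi f\|^2=\tau_r+\operatorname{tr}C,$$
where $C$ is the covariance of $\Gamma^{-1}U^\top D\xi$.

Let $B=I+\eta A$, whose eigenvalues are $1+\epsilon\theta/\sigma_i$. Comparing eigenvalues and using (3) gives
$$K_\xi\preceq(1+\epsilon)\theta B^{-1}-\theta UU^\top.$$
Also, $0\preceq D\preceq D_1\preceq B$ implies $DB^{-1}D\preceq D$. Hence
$$C\preceq(1+\epsilon)\theta\,\Gamma^{-1}-\theta I\preceq\epsilon\theta I+(1+\epsilon)\theta\big(Y+\Gamma^{-1}-\Gamma_1^{-1}\big). \tag{7}$$

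**Step 5: comparison with MAP estimation.** The trace of the term $\epsilon\theta I$ may be too large, so we apply (7) only on a small subspace. Let
$$\Delta=\Gamma^{-1}U^\top D-\Psi H.$$
The columns of $\Delta$ outside $S_1$ vanish, and $\Delta U=0$. The rows of $U$ indexed by $S_1$ have rank $r$, so $\operatorname{rank}\Delta\le|S_1|-r\le t+j$.

Let $\Pi$ be the orthogonal projector onto the range of $\Delta$. We have $\theta(t+j)\le(\kappa/2+2)M$ and $\Gamma^{-1}\succeq\Gamma_1^{-1}$. So (5), (6) and (7) give
$$\operatorname{tr}(\Pi C)\le\big[\epsilon(\kappa/2+2)+(1+\epsilon)^3\kappa/2+100\epsilon^{-3}\big]M. \tag{8}$$

After projection by $I-\Pi$, the vectors $\Gamma^{-1}U^\top D\xi$ and $\Psi H\xi$ agree. Since $U^\top\xi=0$, we have $\Psi H\xi=-\Psi PA\xi$. Thus
$$\operatorname{tr}((I-\Pi)C)\le a^2\operatorname{tr}(PAKAP)=a^2\operatorname{tr}P\le4\epsilon^{-2}M. \tag{9}$$
Adding (4), (8) and (9), and using $(1+\epsilon)^3\le1+7\epsilon$, proves the theorem. ∎

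Given $S_0$ and an eigendecomposition of $L$, the construction takes polynomially many arithmetic operations.

The loss in Theorem 2 comes from requiring perfect recovery. Without that requirement, projecting the best MAP estimate onto $PW_m$ gives a bandlimited output with error at most $\tau_m+M_m\le2M_m$.

### 4.4. Higher Order Cut-off Estimates and Estimation Error

The cut-off estimate of order $k$ is $\Omega_k(S)=\lambda_{\min}[(L^k)_{S^c}]^{1/k}$. The worst case predictive covariance is
$$V(S):=\lambda_{\max}[K_{S^c|S}]=\frac1{\Omega_1(S)+\delta}.$$
Let $S^{(k)}$ maximize $\Omega_k$ among sets of size $m$. Proposition 1 of [1] says that $S^{(1)}$ minimizes $V$.

**Proposition 1.**

*(a) On every graph, $V(S^{(2)})\le\sqrt{N-m+1}\,V(S^{(1)})$. For $m=1$ and every $N\ge4$, the ratio can exceed $\sqrt N-2$.*

*(b) For $N=4$ and $m=2$, the ratio $V(S^{(k)})/V(S^{(1)})$ can be arbitrarily large, simultaneously for all $k\ge3$.*

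*Proof.* (a) The value $\Omega_2(S)$ is the minimum of $\|Lg\|$ over unit vectors $g$ that vanish on $S$. So $\Omega_1(S)\le\Omega_2(S)$.

Now let $g$ minimize $g^\top Lg$ among these vectors. Replacing $g$ by $|g|$, we may assume $g\ge0$. On $S^c$ we have $Lg=\Omega_1(S)g$. On $S$, the entries of $Lg$ are nonpositive and sum to $-\Omega_1(S)\|g\|_1$. Hence
$$\Omega_2(S)^2\le\Omega_1(S)^2(1+\|g\|_1^2)\le(N-m+1)\,\Omega_1(S)^2.$$
It follows that $\Omega_1(S^{(1)})\le\Omega_2(S^{(2)})\le\sqrt{N-m+1}\,\Omega_1(S^{(2)})$, which gives the upper bound.

For the example, join node 1 to all other nodes with weight 1. Join node 2 to nodes $3,\dots,N$ with weight $w=(\sqrt N-1)/(N-1)$. Join nodes $3,\dots,N$ to each other with a large weight $W$. Then $\lambda_2=\sqrt N$, with eigenvector $(0,2-N,1,\dots,1)^\top$.

For $S=\{1\}$, we have $L_{S^c}\mathbf 1=\mathbf 1$ and $(L^2)_{S^c}=(L_{S^c})^2+\mathbf 1\mathbf 1^\top$. The other eigenvalues of $L_{S^c}$ are at least $\sqrt N$. So $\Omega_1(S)=1$ and $\Omega_2(S)=\sqrt N$. At any other node, some combination of $u^1$ and $u^2$ with a nonzero coefficient on $u^1$ vanishes, which gives $\Omega_2<\sqrt N$. Thus $S^{(2)}=\{1\}$.

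As $W\to\infty$, however,
$$\Omega_1(\{3\})\to\lambda_{\min}[L_{\{1,2\}}]\ge w(N-2)>\sqrt N-2.$$
Multiplying all weights by a large constant makes $\delta$ negligible and proves the claim.

(b) Let $W\ge1$ and $\lambda=2W+1$. Take the four edges
$$w_{13}=w_{14}=1,\qquad w_{34}=W,\qquad w_{12}=\lambda^3.$$
The vector $u=(e_3-e_4)/\sqrt2$ has eigenvalue $\lambda$. The test vector $(1,1,-1,-1)^\top$ gives $\lambda_2\le2$, and $\lambda_4\ge w_{12}$. So $\lambda=\lambda_3$ is simple.

For $v=(e_3+e_4)/\sqrt2$, we have $Lv=v-\sqrt2e_1$, and hence $v^\top L^3v\ge2\lambda^3$. Jensen's inequality gives $v^\top L^kv\ge\lambda^k$ for $k\ge3$. Since $u^\top L^kv=0$, we get $\Omega_k(\{1,2\})=\lambda$.

For any other pair $S$, choose a unit vector that vanishes on $S$ and is orthogonal to $u^4$. It is not a multiple of $u$, so $\Omega_k(S)<\lambda$. Thus $S^{(k)}=\{1,2\}$ for all $k\ge3$. But $\Omega_1(\{1,2\})=1$, while $\Omega_1(\{1,3\})=W+1$. Let $W\to\infty$. ∎

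The set in (b) is also a poor choice for bandlimited reconstruction. Every estimator based on it has error at least $1/(1+\delta)$. By (1), least squares on a suitable pair has error at most $3\tau_2\le3/W$.

## 5. Related Work

Weighted least squares is standard in function approximation [11] and in random sampling of graph signals [12]. See [13] for a recent survey. Its error is usually compared with that of the best approximation from the same $r$-dimensional space. Volume sampling gives the factor $r+1$ with $r$ samples [6]. Chkifa and Dolbeault [14] obtain $1+(1-\sqrt{(r-1)/m})^{-2}$ with $m\ge r$ samples. On the graph of Theorem 2 with $s=0$, the tail $\tau_r$ is about $(m+1-r)M_m$. These guarantees therefore give a ratio of order at least $m$ for every $r$, whereas Theorem 3 gives order $\sqrt m$.

Kakasenko et al. [15] express the difference in Bayes risk between least squares and MAP estimation for a given basis and given sensors. Sripathmanathan et al. [16] study how the error on noisy graph signals changes with the number of samples. In our comparison, both estimators are optimized first and the worst case is then taken over graphs.

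Lemmas 1 and 3 are known, and their proofs are included for completeness. Lemma 2 is a sampling inequality of the Plancherel–Pólya type studied on graphs by Führ and Pesenson [17]. Its weights adapt the idea of mass lumping. Related weights, built from hitting probabilities, occur in Markov chain compression [18]. The estimates $\Omega_k$ are developed as a selection criterion in [3]. Proposition 1 concerns their exact maximizers, so it does not depend on the greedy algorithm used there.

## 6. Conclusion and Future Work

On the full GRF, the reconstruction of [1] can lose a factor $m$ against MAP estimation, even with the best bandwidth and sampling set. Diagonal weights reduce the worst case loss to $(2+o(1))\sqrt m$, and no linear bandlimited scheme improves on this. The cut-off estimates of order three and higher give no approximation guarantee for the worst case predictive covariance.

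Our examples use edge weights of very different sizes. It remains open how large the losses can be on unweighted graphs of bounded degree, or on the nearest neighbor graphs used in classification. The order of $\rho_{\rm LS}(m,s)$ for growing $s$ is also open.
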